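# Implicit Bias of Feedback Alignment in Deep Linear Networks: Schatten Margins and Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which solution feedback alignment selects in a deep linear network when many solutions fit the data. This answers a question of Garg and Vempala (2022). For depth $L$, the answer is governed by the Schatten norm of order $p=2^L/(2^L-1)$. We show that: (1) with isotropic feedback and separable data, the predictor converges in direction to the global Schatten-$p$ max-margin solution, for every initialization, constant step size and mini-batch order; (2) wide Gaussian feedback nearly attains this margin, while anisotropic feedback admits no exact max-margin description in any norm; and (3) in Gaussian sensing of a rank-$r$ matrix of size $d\times d$, at fixed depth and with well-conditioned feedback, order $rd\,(d/r)^{2^{1-L}}$ measurements are necessary and sufficient for small constant error. In particular, two-layer feedback alignment needs order $d^{3/2}$ measurements at rank one, where gradient descent needs order $d$.

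## 1 Introduction

When a model can fit its training data in many ways, the learning rule decides which fit is returned. For backpropagation this selection has been studied in detail. It leads to margin maximization in classification [1, 2] and to low-rank solutions in matrix sensing [3, 4].

Much less is known for rules that do not follow a gradient. Feedback alignment (FA) [5] and its direct variant [6] send errors backwards through fixed matrices, so that a synapse does not need to know the forward weights downstream of it. Existing theory mostly asks whether these rules reduce the loss and whether the forward weights align with the feedback. Garg and Vempala [7, Section 6] asked for the implicit regularization of FA and for a comparison with gradient descent. They proposed overparameterized matrix sensing as a test case.

Two obstacles arise: (i) the loss need not decrease along FA, so the usual monotone margin arguments are unavailable, and (ii) the weights depend on the whole history of the errors, and not just on their sum. We handle both by a comparison with a scalar model. A matrix balance equation bounds each layer by the next one, in Schatten norms whose order doubles from layer to layer. As a result, the Frobenius norm of the last layer controls the accumulated error in the Schatten-$2^L$ norm and the predictor in the dual norm. For isotropic feedback the constants in these two bounds match, and this forces the margin to be optimal. Table 1 lists the resulting exponents.

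**Table 1.** The geometry selected by FA at each depth.

| Depth | Schatten order $p$ | Measurements for rank-one sensing |
|---|---|---|
| $2$ | $4/3$ | $d^{3/2}$ |
| $3$ | $8/7$ | $d^{5/4}$ |
| $L$ | $2^L/(2^L-1)$ | $d^{1+2^{1-L}}$ |

**Main contributions.**

- **Global max-margin.** With isotropic feedback, FA converges in direction to the unique solution of a convex margin problem (Theorem 4.3). The step size need not be small, and we do not assume that the iterates ever separate the data.
- **Role of the feedback.** We bound the margin for general feedback (Theorem 4.2) and for Gaussian feedback (Corollary 4.4). Isotropy is necessary for an exact characterization (Theorem 4.5).
- **Matrix sensing.** We give matching upper and lower bounds on the number of measurements (Theorem 5.2). Exact recovery requires more than $d(d-r)$ of them (Theorem 5.3).

**Related work.**

- **Feedback alignment.** Convergence under the square loss was studied for linear networks in [5, 7, 8] and for very wide two-layer networks in [9]. Closest to our question, Girotti et al. [10] analyze deep linear dynamics that decouple into scalar equations, where the exponent $2^L-1$ appears. Their input covariance is invertible, so the optimal predictor is unique, and their regularization results concern the order in which components are learned. Refinetti et al. [11] argue that FA prefers weights that overlap with the feedback. These works do not identify a norm that selects among predictors.
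- **Balance equations.** Conserved quantities of the FA flow appear in [5, 8, 12], and our Lemma 3.1 is of this type. Our sensing analysis also uses a version of the two-layer Lyapunov function of Baldi et al. [8]. The new ingredient is the chain of Schatten inequalities in Lemma 3.2.
- **Max-margin results.** Backpropagation in deep linear networks with one output finds the Euclidean max-margin predictor [13]. With several outputs, the general theory gives KKT points in weight space once the data are separated [2]. The induced penalty is the Schatten-$2/L$ quasi-norm [14], which is nonconvex for $L\ge3$. Other norms arise when they are built into the optimizer [15, 16]. Like Lyu and Li [2] and Jacobs and Montúfar [17], we normalize the margin by a quantity whose growth is given by Euler's identity. Our lower bound on the accumulated error is the classical one for the $p$-norm perceptron [18].

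## 2 Preliminaries

We write $\|\cdot\|_a$ for the Schatten norm of order $a$, that is, the $\ell_a$ norm of the singular values. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. Hölder's inequality gives $\|XY\|_c\le\|X\|_a\|Y\|_b$ when $1/c=1/a+1/b$. Throughout,
$$L\ge2,\qquad q:=2^L,\qquad p:=\frac{q}{q-1}.$$

**Network and learning rule.** The layers are $W_l\in\mathbb R^{d_l\times d_{l-1}}$, with $d_0=d$ and $d_L=k$. Let $P_0=I$ and $P_l=W_l\cdots W_1$. The predictor is $P:=P_L$. Fix feedback matrices $B_l\in\mathbb R^{d_l\times k}$, with $B_L=I$. For a loss $\mathcal L(P)$, the FA flow is
$$\dot W_l=B_lEP_{l-1}^\top,\qquad E=-\nabla\mathcal L(P).\tag{1}$$
An FA step updates all layers simultaneously by
$$W_l\leftarrow W_l+B_lEP_{l-1}^\top,\tag{2}$$
where $E$ is now $-\eta$ times the gradient of a batch loss with respect to $P$.

Backpropagation would use $(W_L\cdots W_{l+1})^\top$ in place of $B_l$. In layerwise FA, $B_l=C_lB_{l+1}$ for fixed matrices $C_l$. In direct FA, the $B_l$ are chosen freely. Our results cover both.

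**Assumption 2.1.** Every $B_l$ has rank $k$.

Let $\beta_l>0$ be the smallest singular value of $B_l$, and set
$$\kappa:=\prod_{l=1}^L\frac{\|B_l\|_{\rm op}}{\beta_l}\ge1.$$
We call the feedback *isotropic* if $\kappa=1$. Equivalently, every $B_l^\top B_l$ is a multiple of the identity.

**Classification and margin.** There are $n$ examples. Example $i$ has a finite nonempty index set $I_i$ and matrices $A_a\in\mathbb R^{k\times d}$ for $a\in I_i$. Let $\mathcal I$ be the disjoint union of the $I_i$. Define
$$\mu(P):=\min_{a\in\mathcal I}\langle A_a,P\rangle,\qquad\gamma(P):=\frac{\mu(P)}{\|P\|_p},\qquad\gamma_\star:=\max_{P\ne0}\gamma(P),\qquad R:=\max_a\|A_a\|_q,$$
with $\gamma(0):=0$. Hölder's inequality gives $\gamma_\star\le R$.

**Assumption 2.2.** For classification we assume:

- (Loss). $\mathcal L=\sum_i\ell_i$, where $\ell_i(P)=\log\big(1+\sum_{a\in I_i}e^{-\langle A_a,P\rangle}\big)$.
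- (Separability). $\gamma_\star>0$.
- (Schedule). Each epoch partitions the examples into batches in an arbitrary way and order. Each batch $S$ produces one step (2), with $E=-\eta\sum_{i\in S}\nabla\ell_i(P)$ and a fixed $\eta>0$.

Multiclass cross-entropy corresponds to the matrices $(e_{y_i}-e_c)x_i^\top$ with $c\ne y_i$. One-bit matrix sensing and completion correspond to $|I_i|=1$.

Since $\mu$ is concave and $\|\cdot\|_p$ is strictly convex, there is a unique $P_\star$ with $\|P_\star\|_p=1$ and $\mu(P_\star)=\gamma_\star$. We write $P(t)$ for the predictor after $t$ epochs, or at time $t$ for the flow.

## 3 Balance equation for feedback alignment

Let $B_l^+=(B_l^\top B_l)^{-1}B_l^\top$. We split each layer into a moving part and a frozen part:
$$X_l:=B_l^+W_l,\qquad N_l:=W_l-B_lX_l.$$
Note that $X_L=W_L$ and $N_L=0$. For $l<L$, define the $k\times k$ matrices
$$Y_{l+1}:=X_{l+1}(B_l^+)^\top,\qquad K_l:=X_lX_l^\top-Y_{l+1}-Y_{l+1}^\top.$$

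**Lemma 3.1.** A step (2) leaves $N_l$ unchanged, adds $\Delta_l:=EP_{l-1}^\top$ to $X_l$, and adds $\Delta_l\Delta_l^\top$ to $K_l$. It adds $\langle E,P\rangle+\frac12\|\Delta_L\|_F^2$ to $\frac12\|W_L\|_F^2$.

Along the flow (1), $N_l$ and $K_l$ are constant, $\dot X_1=E$, and $\frac{d}{dt}\frac12\|W_L\|_F^2=\langle E,P\rangle$.

*Proof.* The claims on $X_l$ and $N_l$ follow from $B_l^+B_l=I$. Since $\Delta_{l+1}=\Delta_lW_l^\top$, the increment of $Y_{l+1}$ is $\Delta_lX_l^\top$. This and its transpose cancel the first-order terms in the increment of $X_lX_l^\top$. Finally, $\langle\Delta_L,W_L\rangle=\langle E,P\rangle$. For the flow, the same computation has no second-order terms. ∎

**The scalar model.** Define monomials on $[0,\infty)$ by
$$\xi_1(v)=v,\qquad\xi_{l+1}(v)=\tfrac12\beta_l\,\xi_l(v)^2\quad(1\le l\le L),\qquad\psi:=\xi_{L+1}.$$
Then $\xi_l$ has degree $2^{l-1}$ and $\psi$ has degree $q$. The chain rule gives
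$$\xi_l'=\prod_{j<l}\beta_j\xi_j,\qquad\psi'=\prod_{l=1}^L\beta_l\xi_l.\tag{3}$$
We measure layer $l$ in the Schatten norm of order $q_l:=2^{L-l+1}$. These orders satisfy
$$\frac1q+\sum_{j<l}\frac1{q_j}=\frac1{q_l},\qquad\sum_{l=1}^L\frac1{q_l}=\frac1p.\tag{4}$$
The *radius* of the network is the number $u\ge0$ with $\psi(u)=\frac12\|W_L\|_F^2$.

**Lemma 3.2.** Let $v\ge u$ and $\varepsilon\ge0$. Suppose that $\|K_l\|_F\le\varepsilon\xi_l(v)^2$ and $\|N_l\|_F\le\varepsilon\beta_l\xi_l(v)$ for all $l<L$. Then
$$\|X_1\|_q\le(1+\varepsilon)v,\qquad\|W_l\|_{q_l}\le(1+2\varepsilon)\|B_l\|_{\rm op}\,\xi_l(v),\qquad\|P\|_p\le\kappa(1+2\varepsilon)^L\psi'(v).$$

*Proof.* We show $\|X_l\|_{q_l}\le(1+\varepsilon)\xi_l(v)$ by downward induction. For $l=L$ we have $\|X_L\|_F=\xi_L(u)\le\xi_L(v)$. For $l<L$, since $q_{l+1}\ge2$,
$$\|X_l\|_{q_l}^2=\|X_lX_l^\top\|_{q_{l+1}}\le\frac2{\beta_l}\|X_{l+1}\|_{q_{l+1}}+\|K_l\|_F\le(1+2\varepsilon)\xi_l(v)^2.$$
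This completes the induction, because $1+2\varepsilon\le(1+\varepsilon)^2$. The bound on $W_l=B_lX_l+N_l$ follows from the triangle inequality. The bound on $P$ follows from Hölder's inequality, (3) and (4). ∎

## 4 Global max-margin characterization

Lemma 3.2 suggests using $\psi'(u)$ as a substitute for the norm of the predictor.

**Definition 4.1 ($\psi$-margin).** For $u>0$, the $\psi$-margin is $g:=\max\{\mu(P),0\}/\psi'(u)$.

**General feedback.** The $\psi$-margin limits how fast the radius can grow, while separability forces the radius to grow. Comparing the two gives the following.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, for every initialization and every $\eta>0$,
$$\limsup_{t\to\infty}\gamma(P(t))\ge\gamma_\star/\kappa.$$
If moreover $5R\sqrt{q(\kappa-1)}<\gamma_\star$, then
$$\liminf_{t\to\infty}\gamma(P(t))\ge\gamma_\star-5R\sqrt{q(\kappa-1)}.$$

*Proof sketch.* We measure time by the total softmax weight $\tau$ of the updates. Separability gives $u\ge\gamma_\star\tau-O(1)$. Up to vanishing errors, $u$ grows at speed at most $g$, and $g\le\kappa\gamma_\star$. Since $g$ is Lipschitz in $\log\tau$, a drop in $g$ would last long enough to violate the lower bound on $u$. The full proof is in Appendix A. ∎

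**Isotropic feedback.** When $\kappa=1$, no margin is lost.

**Theorem 4.3.** Suppose in addition that the feedback is isotropic. For every initialization and every $\eta>0$, we have $P(t)/\|P(t)\|_p\to P_\star$. That is, $P(t)$ converges in direction to the unique solution of
$$\min_P\ \|P\|_p\qquad\text{such that}\qquad\langle A_a,P\rangle\ge1\ \text{ for all }a\in\mathcal I.$$
Furthermore,
$$\mathcal L(P(t))=t^{-1+o(1)},\qquad\|P(t)\|_p\sim\frac{\log t}{\gamma_\star},\qquad\gamma_\star-\gamma(P(t))=O\!\left(\frac{\sqrt{\log\log t}}{(\log t)^{1/(2q-2)}}\right).$$

*Proof.* See Appendix B. ∎

Depth moves this bias towards the nuclear norm while keeping it convex. Indeed, $\|P\|_p\le\|P\|_1\le\min(k,d)^{1/q}\|P\|_p$. Once $2^L\ge\varepsilon^{-1}\log\min(k,d)$, the limit therefore attains at least $e^{-\varepsilon}$ times the best nuclear-norm margin.

**Random feedback.** Gaussian feedback becomes isotropic as the hidden layers widen.

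**Corollary 4.4.** Let the matrices $C_l$ in layerwise FA, or $B_l$ in direct FA, be independent for $l<L$, each with i.i.d. centered Gaussian entries. Let $w$ be the smallest hidden width, let $s>0$, and suppose $\zeta:=(\sqrt k+s)/\sqrt w<1$. With probability at least $1-2Le^{-s^2/2}$,
$$\kappa\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^{L^2/2}.$$
On this event, if $\zeta\le L^{-2}$ and $10RL\sqrt{q\zeta}<\gamma_\star$, then every run satisfying Assumption 2.2 has
$$\liminf_{t\to\infty}\gamma(P(t))\ge\gamma_\star-10RL\sqrt{q\zeta}.$$

*Proof.* See Appendix B. ∎

**Necessity of isotropy.** Anisotropic feedback cannot be absorbed into a different norm or quasi-norm.

**Theorem 4.5.** Let $k,d\ge2$ and $\kappa>1$, and fix any initialization and step size. Let $\Omega:\mathbb R^{k\times d}\to\mathbb R$ be continuous, positively homogeneous of degree one, and positive away from zero. Then there is a dataset consisting of one matrix $A\ne0$ on which FA converges to a direction that does not maximize $\langle A,P\rangle/\Omega(P)$.

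*Proof sketch.* For one measurement the limit is explicit. If it always maximized the $\Omega$-margin, the optimal margin would be strictly monotone along a closed loop of datasets. See Appendix C. ∎

## 5 Matrix sensing

We now consider the flow (1) on the square loss
$$\mathcal L(P)=\frac1{2n}\sum_{i=1}^n\big(\langle A_i,P\rangle-y_i\big)^2,$$
under Assumption 2.1. An initialization is *$\alpha$-small* if $\max_l\|W_l(0)\|_F\le\alpha$. This includes the zero initialization. The proofs for this section are in Appendix D.

**Implicit norm control.** The whole trajectory stays within a constant factor of the smallest interpolating Schatten-$p$ norm.

**Theorem 5.1.** For every $\rho>0$ there is an $\alpha>0$, depending only on $\rho$ and the feedback matrices, with the following property. If some $T$ satisfies $\mathcal L(T)=0$ and $\|T\|_p\le\rho$, then from every $\alpha$-small initialization
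$$\mathcal L(P(t))\to0\qquad\text{and}\qquad\sup_{t\ge0}\|P(t)\|_p\le2\kappa q\rho.$$
The weights are bounded uniformly in $t$ and in the initialization.

**Number of measurements.** Let $k=d$, and let $T$ have rank $r$ and $\|T\|_F=1$. Let the $A_i$ have independent standard Gaussian entries, and let $y_i=\langle A_i,T\rangle$. Define
$$n_\star:=rd\,(d/r)^{2/q}.$$

**Theorem 5.2.** There is an $\alpha>0$, depending only on $d,r,n$ and the feedback matrices, such that the following hold.

(a) With probability at least $1-e^{-n/32}$, every $\alpha$-small initialization gives
$$\limsup_{t\to\infty}\|P(t)-T\|_F\le24\kappa q\sqrt{n_\star/n}.$$

(b) If the nonzero singular values of $T$ are equal, then with probability at least $1-e^{-n/2}$, every $\alpha$-small initialization gives
$$\inf_{t\ge0}\|P(t)-T\|_F\ge1-4\kappa q\sqrt{n/n_\star}.$$

For fixed depth and bounded $\kappa$, the threshold is thus $\Theta(n_\star)$, and early stopping does not lower it. This covers Gaussian feedback with hidden widths at least $2d$, by Corollary 4.4 with $s=\sqrt d/5$.

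**Comparison with gradient descent.** For well-conditioned targets, overparameterized two-layer gradient descent from small random initialization succeeds with $O(r^2d)$ Gaussian measurements. Its error at a suitable stopping time vanishes with the initialization scale [19]. At rank one, this is $O(d)$ measurements against $\Theta(d^{3/2})$ for two-layer FA.

Depth nearly closes this gap. With isotropic feedback and $2^L\asymp\log d$, part (a) gives small constant error from $O(rd\log^2d)$ measurements. A second difference remains at every depth.

**Theorem 5.3.** Suppose $n\le d(d-r)$. Almost surely there are $\alpha,\delta>0$ such that every $\alpha$-small initialization gives $\inf_{t\ge0}\|P(t)-T\|_F\ge\delta$.

## 6 Conclusion and future work

Feedback alignment regularizes a depth-$L$ linear network through the Schatten norm of order $2^L/(2^L-1)$. In classification, this description is exact precisely for isotropic feedback, and it is stable near isotropy. In regression, it holds up to a factor $2^{L+1}\kappa$, which is enough to determine the sample complexity of matrix sensing at each fixed depth.

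Our results require linear activations and hidden layers at least as wide as the output. The sensing results concern the flow. We do not claim that the margin rate or the depth-dependent constants are optimal. It also remains open whether the direction converges on every separable dataset when the feedback is anisotropic.

## References

[1] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[2] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[3] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

[4] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

[5] T. Lillicrap, D. Cownden, D. Tweed, C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

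[6] A. Nøkland. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016.

[7] S. Garg, S. Vempala. How and when random feedback works: a case study of low-rank matrix factorization. *AISTATS*, 2022. arXiv:2111.08706.

[8] P. Baldi, P. Sadowski, Z. Lu. Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence*, 2018.

[9] G. Song, R. Xu, J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. *NeurIPS*, 2021.

[10] M. Girotti, I. Mitliagkas, G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

[11] M. Refinetti, S. d'Ascoli, R. Ohana, S. Goldt. Align, then memorise: the dynamics of learning with feedback alignment. *ICML*, 2021.

[12] Z. Robertson, O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. *ICML*, 2024.

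[13] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

[14] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

[15] H. Sun, K. Gatmiry, K. Ahn, N. Azizan. A unified approach to controlling implicit regularization via mirror descent. *JMLR*, 2023.

[16] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

[17] T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.

[18] A. Grove, N. Littlestone, D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.

[19] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. *COLT*, 2023.

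[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[21] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[22] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

## Appendix A. Proof of Theorem 4.2

Constants $C$ may change from line to line. They depend on the data, network, feedback, initialization and step size, but not on time.

A step on batch $S$ has
$$E=\eta\sum_{i\in S}\sum_{a\in I_i}\sigma_aA_a,\qquad\sigma_a=\frac{e^{-z_a}}{1+\sum_{b\in I_i}e^{-z_b}},\qquad z_a=\langle A_a,P\rangle.$$
The *mass* of the step is $h:=\eta\sum_{i\in S}\sum_{a\in I_i}\sigma_a$. Thus $\|E\|_q\le Rh$. The *clock* $\tau$ is one plus the total mass of all previous steps.

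We write $\tau_t,u_t,g_t$ for the values after $t$ epochs. The mass of the next epoch is $h_t:=\tau_{t+1}-\tau_t\in(0,\eta n]$.

**Step 1: polynomial growth.** At every step,
$$\|W_l\|_F\le C\tau^{2^{l-1}},\qquad\|\Delta_l\|_F\le Ch\,\tau^{2^{l-1}-1}.\tag{5}$$
This follows by induction on $l$. The bounds on earlier layers give $\|P_{l-1}\|_F\le C\tau^{2^{l-1}-1}$, which bounds $\Delta_l$. Summing over previous steps then bounds $W_l$.

By (5), each step changes $P$ by at most $Ch\tau^{q-2}$. By Lemma 3.1 and $h\le\eta n$, we also have $\|K_l\|_F\le C\tau^{2^l-1}$.

The clock tends to infinity. Otherwise the weights would be bounded by (5), so every $\sigma_a$ would be bounded away from zero, and $\sum_th_t$ would diverge.

**Step 2: lower bound on the radius.** The matrix $X_1-X_1(0)$ is a nonnegative combination of the $A_a$ with total weight $\tau-1$. Hence
$$\|X_1\|_q\ge\langle X_1,P_\star\rangle\ge\gamma_\star\tau-C.$$
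Set $v=\max\{u,\gamma_\star\tau/2\}$. By Step 1, and since the $N_l$ are constant, Lemma 3.2 applies with $\varepsilon=C/\tau$. It gives $v\ge\gamma_\star\tau-C$, so $v=u$ for large $\tau$.

From now on $\tau$ is large. At every step we then have
$$\gamma_\star\tau-C\le u\le C\tau,\tag{6}$$
where the upper bound comes from (5), and
$$\|W_l\|_{q_l}\le(1+C/\tau)\|B_l\|_{\rm op}\,\xi_l(u),\qquad\|P\|_p\le\kappa(1+C/\tau)\psi'(u).\tag{7}$$
Since $\mu(P)\le\gamma_\star\|P\|_p$, it follows that
$$g_t\le\kappa\gamma_\star+\frac C{\tau_t},\qquad\text{and}\qquad\gamma(P(t))\ge\frac{g_t}{\kappa(1+C/\tau_t)}\ \text{ whenever }g_t>0.\tag{8}$$

**Step 3: upper bound on the growth of the radius.** Consider the epoch from $t$ to $t+1$. Each index $a$ is used exactly once. Let $z_a,\sigma_a$ be its values at that moment, and put $z=\max\{\min_az_a,0\}$. By Step 1,
$$z=\max\{\mu(P(t)),0\}+O(\tau_t^{q-2}).\tag{9}$$
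Each $\sigma_a$ is at most $\min\{1,e^{-z_a}\}\le e^{-z}$. The example containing the minimizing index has total weight at least $e^{-z}/(1+e^{-z})$. Therefore
$$\tfrac12e^{-z}\le\sum_a\sigma_a\le|\mathcal I|e^{-z}.\tag{10}$$
Also $\sigma_a(z_a-z)\le e^{-z_a}\max\{z_a-z,0\}\le e^{-z}$. Together with (10), this yields
$$\sum_a\sigma_az_a\le(z+2|\mathcal I|)\sum_a\sigma_a.$$

We sum the last-layer identity of Lemma 3.1 over the epoch. By (5) and (9),
$$\psi(u_{t+1})-\psi(u_t)\le h_t\big(\max\{\mu(P(t)),0\}+C\tau_t^{q-2}\big).$$
By convexity, the left side is at least $\psi'(u_t)(u_{t+1}-u_t)$. By (6), $\psi'(u_t)\asymp\tau_t^{q-1}$. Thus
$$u_{t+1}-u_t\le h_t\,(g_t+C/\tau_t).\tag{11}$$

Comparing (11) with (6) shows that $\limsup_tg_t\ge\gamma_\star$. With (8), this proves the first claim of the theorem.

Since the $h_j$ are bounded, $\sum_{j<t}h_j/\tau_j\le C\log\tau_t$. So (8) and (11) also give
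$$u_t\le\kappa\gamma_\star\tau_t+C\log\tau_t.\tag{12}$$

**Step 4: the $\psi$-margin varies slowly.** Within an epoch, $\psi(u)\asymp\tau^q$ changes by $O(\tau^{q-1})$. All radii in the epoch therefore equal $(1+o(1))u_t$.

By (7), $|\langle E,P\rangle|\le(1+o(1))\kappa Rh\,\psi'(u)$ at each step. Lemma 3.1, (5) and the mean value theorem then give
$$|u_{t+1}-u_t|\le(1+o(1))\kappa Rh_t.$$
Next, Hölder's inequality with (3), (4) and (7) gives
$$\|\Delta_l\|_{q_l}\le Rh\prod_{j<l}\|W_j\|_{q_j}\le(1+o(1))\kappa Rh\,\xi_l'(u)=(1+o(1))\kappa Rh\,\frac{2^{l-1}\xi_l(u)}u.$$
We telescope the change of $P$ over the layers and apply Hölder's inequality again. Summing over the epoch and using $\sum_l2^{l-1}<q$, we get
$$\|P(t+1)-P(t)\|_p\le(1+o(1))\kappa^2qRh_t\,\frac{\psi'(u_t)}{u_t}.$$

The function $\max\{\mu,0\}$ is $R$-Lipschitz for $\|\cdot\|_p$. Hence
$$|g_{t+1}-g_t|\le\frac{R\|P(t+1)-P(t)\|_p}{\psi'(u_{t+1})}+g_t\left|\frac{\psi'(u_t)}{\psi'(u_{t+1})}-1\right|\le(1+o(1))\kappa^2qR(R+\gamma_\star)\frac{h_t}{u_t}.$$
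Define the deficit $D_t:=\kappa-g_t/\gamma_\star\le\kappa$, and let $\Lambda:=3\kappa^2qR^2/\gamma_\star^2$. By (6) and $\gamma_\star\le R$, for all large $t$,
$$|D_{t+1}-D_t|\le\Lambda h_t/\tau_t.\tag{13}$$

**Step 5: bounding the deficit.** Let $t'>t$. We apply (6) at $t'$, (12) at $t$, and (11) in between. This gives
$$\sum_{j=t}^{t'-1}h_jD_j\le(\kappa-1)\tau_{t'}+C\log\tau_{t'}.\tag{14}$$
Suppose $D_t>0$. Let $t'$ be the first epoch with $\tau_{t'}\ge\tau_t(1+D_t/(2\Lambda))$. Since $D_t/(2\Lambda)\le1/24$ and the masses are bounded, $\tau_{t'}\le2\tau_t$ for large $t$.

By (13), $D_j\ge D_t/2$ for $t\le j<t'$. The left side of (14) is therefore at least $\tau_tD_t^2/(4\Lambda)$, and so
$$D_t^2\le8\Lambda(\kappa-1)+C\frac{\log\tau_t}{\tau_t}.$$
Whatever the sign of $D_t$, we conclude that
$$g_t\ge\kappa\Big(\gamma_\star-5R\sqrt{q(\kappa-1)}\Big)-C\sqrt{\frac{\log\tau_t}{\tau_t}}.\tag{15}$$
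If the bracket is positive, then $g_t>0$ for large $t$, and (8) proves the second claim. ∎

## Appendix B. Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** For $\kappa=1$, equations (8) and (15) give $g_t\to\gamma_\star$ and
$$\gamma_\star-\gamma(P(t))=O\big(\sqrt{\log\tau_t/\tau_t}\big).\tag{16}$$
Every limit point of $P(t)/\|P(t)\|_p$ therefore has margin $\gamma_\star$. By uniqueness it equals $P_\star$.

It remains to convert the clock into epochs. By (6) and (12), $u_t\sim\gamma_\star\tau_t$. Hence $\mu(P(t))\sim b\tau_t^{q-1}$, where $b=\gamma_\star\psi'(\gamma_\star)$. By (9) and (10),
$$\log(1/h_t)\sim b\tau_t^{q-1}.$$
Write $t=\sum_{j<t}h_j\cdot h_j^{-1}$. This sum is at most $\tau_t\max_{j<t}h_j^{-1}$, so $\log t\le(1+o(1))b\tau_t^{q-1}$.

For the reverse bound, keep only the epochs $j<t$ with $\tau_j\ge\tau_t-2\eta n$. For large $t$ they have total mass at least $\eta n$, and each satisfies $\log(1/h_j)\sim b\tau_t^{q-1}$. Consequently
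$$\log t\sim b\tau_t^{q-1}\sim\mu(P(t)).$$
The margin rate now follows from (16). The norm estimate follows from $\|P\|_p=\mu(P)/\gamma(P)$. The loss estimate follows from $\log(1+e^{-\mu})\le\mathcal L\le|\mathcal I|e^{-\mu}$. ∎

**Proof of Corollary 4.4.** For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [20]. If $m\ge w$, its condition number is then at most $\chi:=(1+\zeta)/(1-\zeta)$.

In direct FA this applies to each $B_l$. In layerwise FA, we condition on $B_{l+1}$ and apply it to the restriction of $C_l$ to the range of $B_{l+1}$. In both cases, a union bound shows that every $B_l$ has condition number at most $\chi^{L-l}$. Thus $\kappa\le\chi^{L^2/2}$.

If $\zeta\le L^{-2}$, then $\kappa\le e^{3L^2\zeta/2}\le1+4L^2\zeta$. Theorem 4.2 completes the proof. ∎

## Appendix C. Proof of Theorem 4.5

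**Step 1: the limit for one measurement.** Every step has $E=hA$, with $h$ bounded and $\tau\to\infty$. For each integer $m\ge1$, the sum of $h\tau^{m-1}$ over previous steps is asymptotic to $\tau^m/m$. By induction on $l$, the matrices $X_l/\tau^{2^{l-1}}$ therefore converge to
$$\bar X_l=2^{1-l}A\bar P_{l-1}^\top,\qquad\text{where }\bar P_0=I,\quad\bar P_l=B_l\bar X_l\bar P_{l-1}.$$
In particular, $\bar X_1=A$ and $\bar X_{l+1}=\frac12\bar X_l\bar X_l^\top B_l^\top$. So every $\bar X_l$ is nonzero.

Put $M_l=B_l^\top B_l$ and $S_l=\bar X_l\bar X_l^\top$. Then
$$S_1=AA^\top,\qquad S_{l+1}=\tfrac14S_lM_lS_l,$$
and $\bar P_L=2^{1-L}F(A)$, where
$$F(A):=GA,\qquad G:=S_{L-1}M_{L-1}\cdots S_1M_1.$$
Moreover, $\langle A,\bar P_L\rangle=2^{L-1}\|\bar X_L\|_F^2>0$. Thus $F(A)\ne0$, and FA converges in direction to $F(A)$. Note that $G$ depends on $A$ only through $AA^\top$.

**Step 2: a symmetry constraint.** Suppose that $F(A)$ maximizes the $\Omega$-margin for every $A\ne0$. The function
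$$\Omega^\circ(A):=\max_{P\ne0}\frac{\langle A,P\rangle}{\Omega(P)}$$
is finite and convex, and it is positive away from zero.

Let $J=e_1e_2^\top-e_2e_1^\top\in\mathbb R^{d\times d}$ and $A_\theta=Ae^{\theta J}$. Then $F(A_\theta)=F(A)e^{\theta J}$. The function $f(\theta)=\Omega^\circ(A_\theta)$ is Lipschitz, positive and $2\pi$-periodic. At each $\theta$, it is touched from below by the smooth function
$$\theta'\mapsto\langle A_{\theta'},F(A_\theta)\rangle/\Omega(F(A_\theta)).$$
Wherever $f$ is differentiable, we therefore have
$$(\log f)'(\theta)=\frac{\langle AJ,F(A)\rangle}{\langle A,F(A)\rangle}.$$
The right side does not depend on $\theta$. By periodicity it vanishes.

Now take $A=ae_1^\top+\sqrt\varepsilon\,be_2^\top$, with $a,b\in\mathbb R^k$ orthonormal and $\varepsilon>0$. The condition $\langle AJ,F(A)\rangle=0$ becomes
$$a^\top Gb=b^\top Ga,\qquad\text{with }S_1=aa^\top+\varepsilon bb^\top.\tag{17}$$

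**Step 3: contradiction.** Since $\kappa>1$, some $M_j$ with $j<L$ is not a multiple of the identity. Take the smallest such $j$, and choose orthonormal $a,b$ with $a^\top M_jb\ne0$. Put $m=2^{j-1}$.

For $l\le j$, the matrix $S_l$ is a fixed positive multiple of $S_1^{2^{l-1}}$. Hence, for a constant $c>0$,
$$G=c\,HS_1^mM_jS_1^{m-1},\qquad H=S_{L-1}M_{L-1}\cdots S_{j+1}M_{j+1}.$$
Empty products and zeroth powers are the identity.

Let $\varepsilon\to0$. Every $S_l$ with $l\ge j$ has $S_j$ as a left factor. So $G$ equals $S_1^m$ times a bounded matrix, and $b^\top Ga=O(\varepsilon^m)$.

On the other hand, every $S_l$ tends to a positive multiple of $aa^\top$. Since the $M_l$ are positive definite, $a^\top HS_1^m$ tends to a positive multiple of $a^\top$. Therefore $\varepsilon^{1-m}a^\top Gb$ tends to a positive multiple of $a^\top M_jb\ne0$. This contradicts (17). ∎

## Appendix D. Proofs for matrix sensing

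**Proof of Theorem 5.1.** Since $T$ interpolates, $\langle E,P-T\rangle=-2\mathcal L(P)$. By Lemma 3.1, on the interval of existence,
$$\psi(u(t))+2\int_0^t\mathcal L(P(s))\,ds=\langle X_1(t),T\rangle+c_0,\tag{18}$$
where
$$c_0=\tfrac12\|W_L(0)\|_F^2-\langle X_1(0),T\rangle\le\tfrac12\alpha^2+\rho\alpha/\beta_1.$$

Let $v_0>0$ solve $\psi(v_0)=\rho v_0$. Fix $\varepsilon>0$ with $(1+2\varepsilon)^{L+1}\le2$. Choose $\alpha$ so small that $c_0\le\varepsilon\rho v_0$ and that, initially,
$$\|K_l\|_F\le\varepsilon\xi_l(v_0)^2,\qquad\|N_l\|_F\le\varepsilon\beta_l\xi_l(v_0).$$
The matrices $K_l$ and $N_l$ are conserved. So Lemma 3.2 applies at all times with $v=\max\{u,v_0\}$.

If $u\ge v_0$, then (18) gives
$$\psi(u)\le(1+\varepsilon)\rho u+\varepsilon\rho v_0\le(1+2\varepsilon)\rho u.$$
If $u<v_0$, then $\psi(v)=\rho v$. In both cases,
$$\psi'(v)=q\psi(v)/v\le(1+2\varepsilon)q\rho.$$
Lemma 3.2 now bounds all weights uniformly and gives $\|P\|_p\le2\kappa q\rho$. In particular, the flow exists for all time.

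By (18), $\mathcal L(P(t))$ is integrable on $[0,\infty)$. Its derivative is bounded, so it tends to zero. ∎

**Proof of Theorem 5.2.** We take $\alpha$ small enough for both applications of Theorem 5.1 below. Note that $\sqrt{n_\star}=r^{1/2-1/q}d^{1/2+1/q}$.

*(a)* We use Gordon's theorem [21] in the following form. Let $\Gamma$ be a standard Gaussian matrix with $n$ rows, and let $\mathcal S$ be a closed subset of the unit sphere. Let $\omega=\mathbb E\sup_{x\in\mathcal S}\langle Z,x\rangle$, where $Z$ is standard Gaussian. Then, with probability at least $1-e^{-s^2/2}$,
$$\min_{x\in\mathcal S}\|\Gamma x\|\ge\frac n{\sqrt{n+1}}-\omega-s.$$

Let $\Gamma$ be the measurement map. Set $\lambda=\sqrt n/(8d^{1/2+1/q})$ and
$$\mathcal S=\{H:\|H\|_F=1,\ \|H\|_p\le\lambda\}.$$
A standard Gaussian $d\times d$ matrix satisfies $\mathbb E\|Z\|_{\rm op}\le2\sqrt d$ [20]. If $\mathcal S$ is nonempty, we thus have
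$$\omega\le\lambda\,\mathbb E\|Z\|_q\le2\lambda d^{1/2+1/q}=\sqrt n/4.$$
Take $s=\sqrt n/4$, and note that $n/\sqrt{n+1}>\sqrt n/2$. With probability at least $1-e^{-n/32}$, the kernel of $\Gamma$ misses $\mathcal S$. This is trivially true if $\mathcal S$ is empty. On this event, every $H\in\ker\Gamma$ satisfies $\|H\|_F\le\|H\|_p/\lambda$.

Apply Theorem 5.1 with $\rho=r^{1/2-1/q}\ge\|T\|_p$. The predictor is bounded, and each of its limit points $\bar P$ satisfies $\bar P-T\in\ker\Gamma$ and $\|\bar P-T\|_p\le3\kappa q\rho$. Hence
$$\|\bar P-T\|_F\le3\kappa q\rho/\lambda=24\kappa q\sqrt{n_\star/n}.$$

*(b)* Let $T_0$ be the orthogonal projection of $T$ onto the span of the $A_i$. It interpolates the data.

By [22, Lemma 2.2], for $\beta>1$, the projection of a unit vector in $\mathbb R^D$ onto a uniformly random $n$-dimensional subspace has squared length above $\beta n/D$ with probability at most $e^{n(1-\beta+\log\beta)/2}$. Taking $\beta=4$, we get $\|T_0\|_F\le2\sqrt n/d$ with probability at least $1-e^{-n/2}$. For $n\ge d^2$ this bound is trivial. On this event,
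$$\|T_0\|_p\le d^{1/2-1/q}\|T_0\|_F\le\rho:=2\sqrt n\,d^{-1/2-1/q}.$$

Apply Theorem 5.1 with $T_0$ as the interpolating matrix. Since $\|T\|_q=r^{1/q-1/2}$, for all $t$ we have
$$\langle P(t),T\rangle\le2\kappa q\rho\,r^{1/q-1/2}=4\kappa q\sqrt{n/n_\star}.$$
Finally, $\|P(t)-T\|_F\ge\langle T-P(t),T\rangle=1-\langle P(t),T\rangle$. ∎

**Proof of Theorem 5.3.** The matrices that vanish on $\ker T$ form a subspace $\mathcal V$ of dimension $dr$. Since $n+dr\le d^2$, almost surely $\mathcal V\cap\operatorname{span}(A_i)=\{0\}$. We work on this event.

Suppose the conclusion fails. Then there are initializations tending to zero, and corresponding times, at which the predictors tend to $T$. By Theorem 5.1, the weights at these times are bounded, so we may pass to a convergent subsequence. By Lemma 3.1, the limiting weights satisfy
$$P=T,\qquad K_l=0,\qquad N_l=0,\qquad X_1\in\operatorname{span}(A_i).$$

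We claim that $P_{l+1}x=0$ implies $P_lx=0$, for $1\le l<L$. Put $y=P_{l-1}x$ and $z=B_l^\top B_lX_ly$. Since $(B_l^+)^\top B_l^\top B_l=B_l$,
$$Y_{l+1}z=X_{l+1}B_lX_ly=B_{l+1}^+P_{l+1}x=0.$$
As $K_l=0$, we get $\|X_l^\top z\|^2=2z^\top Y_{l+1}z=0$. Therefore
$$\|P_lx\|^2=\|B_lX_ly\|^2=y^\top X_l^\top z=0,$$
which proves the claim.

It follows that $X_1$ vanishes on $\ker T$. So $X_1\in\mathcal V\cap\operatorname{span}(A_i)=\{0\}$. But then $W_1=0$ and $P=0\ne T$, a contradiction. ∎
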